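# Worst-case couplings for weighted-mean regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted-mean regions are subadditive. We prove a converse. Finitely many symmetric distributions on $\mathbb R^d$ with finite first moments can always be coupled so that each weighted-mean region of the sum, dilated by $d^{1/2+o(1)}$, contains the Minkowski sum of the marginal regions. One coupling serves all weights and levels, the factor does not depend on the number of summands, and the exponent $1/2$ is optimal. Without symmetry the result holds for the widths of the regions, while the inclusion fails for $d\ge3$. For symmetric marginals we also obtain a coupling whose sum, dilated by $d^{5/6+o(1)}$, dominates every other sum in the convex order.

Keywords: Central regions, Multivariate comonotonicity, Dependence uncertainty, Zonoid order, Convex order

## 1. Introduction

Let $F_1,\dots,F_n$ be distributions on $\mathbb R^d$ with finite first moments. A *coupling* is a tuple of jointly distributed random vectors $X_i\sim F_i$. We write $S=X_1+\dots+X_n$ for its sum, and $\tilde S$ for the sum of a competing coupling $(\tilde X_i)$. A measure is *symmetric* if it is invariant under $x\mapsto-x$.

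Consider a *weight-generating function*, that is, an increasing, convex and Lipschitz function $r$ on $[0,1]$ with $r(0)=0$ and $r(1)=1$. The *weighted-mean (WM) region* $D_r(X)$ of Dyckerhoff and Mosler (2012) is the convex compact with support function

$$h_r(X,p)=\int_0^1Q_{p'X}(u)\,dr(u),\qquad p\in\mathbb R^d,$$

where $Q$ denotes the quantile function. Its width is $w_r(X,p)=h_r(X,p)+h_r(X,-p)$. The choice $r(u)=(u-1+\alpha)_+/\alpha$ yields the zonoid region of level $\alpha$. Dyckerhoff and Mosler show that every coupling satisfies

$$D_r(S)\subset D_r(X_1)\oplus\dots\oplus D_r(X_n),\tag{1}$$

where $\oplus$ is Minkowski addition. This property makes central regions usable as risk measures; see Cascos and Molchanov (2007).

If $d=1$, the comonotone coupling gives equality in (1) for all $r$, and its sum is the largest in the convex order $\le_{cx}$ (Meilijson and Nádas, 1979). If $d\ge2$, the two sides of (1) can be made to touch in any one direction $p$, but the coupling changes with $p$. We ask whether a single dependence structure is nearly the worst one for all portfolios $p$ and all risk measures $r$.

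For symmetric marginals, Theorem 1 reverses (1) up to a factor $C\sqrt d\,(\ln d)^{5/2}$, whatever the number of summands. For arbitrary marginals it does so for the widths. The exponent of $d$ is optimal: every $r$ other than the identity needs a factor of at least $\sqrt d$, and a factor valid for all $r$ must have order at least $\sqrt{d\ln\ln d}$. Theorem 2 treats the convex order, which is strictly stronger than the ordering by WM regions (Koshevoy and Mosler, 1998; Dyckerhoff and Mosler, 2012). For symmetric marginals it gives the factor $Cd^{5/6}(\ln d)^{3/2}$. There we do not determine the optimal exponent, which lies between $1/2$ and $5/6$.

Notions of multivariate comonotonicity have been developed by Puccetti and Scarsini (2010) and Ekeland et al. (2012), and Rüschendorf (2012) characterizes worst-case portfolio vectors. The extremal couplings in this literature are adapted to one risk measure or one reference distribution. Li and Anantharam (2019) construct couplings that solve many pairwise transport problems approximately, which is close in spirit to our question. Convex domination up to a dilation appears, for subgaussian vectors, in van Handel (2025).

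## 2. Partial couplings

Throughout, $d\ge2$, $\ell=\lceil\log_2\sqrt d\,\rceil$ and $M=2^\ell$. The letter $C$ denotes absolute constants.

Besides (1) and affine equivariance we use two properties of WM regions. First, $p'X\le_{cx}p'Y$ implies $h_r(X,p)\le h_r(Y,p)$ (Dyckerhoff and Mosler, 2012, Proposition 12). Second, $h_r(X,p)$ is concave under mixtures of the distribution of $X$. Indeed, it is a nonnegative mixture of the mean and the functionals

$$\int_{1-t}^1Q_{p'X}(u)\,du=\min_c\{tc+E(p'X-c)_+\},\qquad 0<t<1.\tag{2}$$

Let $\mathcal C$ be the class of even, convex, Lipschitz functions $f$ on $\mathbb R^d$ with $f(0)=0$. These satisfy $0\le cf(x)\le f(cx)$ for $c\ge1$. A measure $F$ on $\mathbb R^d$ is *simple* if it is symmetric, finitely supported and of mass at most one. We write $F(y)$ for the mass of the point $y$, and $s(x)=x_1+\dots+x_n$ for $x\in(\mathbb R^d)^n$.

**Definition 1.** *A* partial coupling *of simple measures $F_1,\dots,F_n$ is a finite measure $\pi$ on $(\mathbb R^d)^n$ such that $\pi(x_i=y)\le F_i(y)$ for all $i$ and $y\ne0$, and such that $x_i$ takes its values in $\operatorname{supp}F_i\cup\{0\}$.*

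The partial couplings whose mass does not exceed a given bound form a polytope.

**Lemma 1** (Completion). *Let $\pi$ be a symmetric partial coupling, of mass at most one, of simple probability measures. Then some symmetric coupling satisfies $\int f(s)\,d\pi\le Ef(S)$ for all $f\in\mathcal C$.*

**Proof:** Add an atom at the origin to make $\pi$ a probability. Whenever $x_i=0$, replace it by an independent draw from the normalized unused part of $F_i$. This part is symmetric and so has mean zero. Jensen's inequality gives the claim. □

**Lemma 2** (Kernels). *Let $\sigma$ and $\pi$ be measures on finite sets, and let $\tilde Y(\omega)=\int Y(\omega^*)k(\omega,\omega^*)\,\pi(d\omega^*)$. If $\int|k|\,d\pi\le\lambda$ and $\int|k|\,d\sigma\le\lambda$ everywhere, then*

$$\int f(\tilde Y)\,d\sigma\le\int f(\lambda Y)\,d\pi\quad\textit{for all }f\in\mathcal C.$$

**Proof:** By convexity and evenness, $f(\tilde Y)\le\lambda^{-1}\int f(\lambda Y)|k|\,d\pi$. Integrate with respect to $\sigma$. □

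We also need a form of the change of density of Lewis (1978).

**Lemma 3** (Lewis weights). *Let $v_j$, $j\in J$, be finitely many nonzero vectors spanning a space of dimension $d_0\ge1$. There are a probability vector $(q_j)$ and numbers $G_{jk}\in[-1,1]$ such that, for all $j$ and $k$ respectively,*

$$\sum_kq_kG_{jk}^2=\frac1{d_0},\qquad v_k=d_0q_k\sum_jG_{jk}v_j.\tag{3}$$

**Proof:** Identify the span with $\mathbb R^{d_0}$ and minimize $\sum_j\|Av_j\|-\ln|\det A|$ over regular matrices $A$. With $\theta_j=Av_j/\|Av_j\|$ and $q_j=\|Av_j\|/d_0$, the first order condition reads $d_0\sum_jq_j\theta_j\theta_j'=I$. Put $G_{jk}=\theta_j'\theta_k$. □

## 3. Zonoid regions at a single level

For a finitely supported measure $F$ and $t>0$ define

$$Z_t(F)=\Big\{\int x\psi(x)\,F(dx)\ \Big|\ |\psi|\le1,\ \int|\psi|\,dF\le t\Big\}.$$

If $F$ is a symmetric probability and $t\le1$, this is $t$ times the zonoid region of level $t/2$. Its support function

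$$K_t(F,p)=\min_{c\ge0}\Big\{tc+\int(|p'x|-c)_+\,F(dx)\Big\}$$

is concave in $F$.

The next lemma is the source of the exponent $1/2$. It bounds every sparse combination of given vectors in terms of combinations that have been fixed in advance and are equally sparse on average. Put $c_d=4\sqrt{d(1+\ln d)}$.

**Lemma 4** (Sparse rounding). *Let $v_j\in\mathbb R^d$ and $q_j$ be as in Lemma 3, write $V\psi=\sum_j\psi_jv_j$, and let $N\ge1$. There are vectors $\phi^{k,N}\in[-1,1]^J$, $k\in J$, and a symmetric probability $\nu_N$ on $\{-1,0,1\}^J$ with*

$$\sum_kq_k|\phi^{k,N}_j|\le\frac1N,\qquad\int|\phi_j|\,\nu_N(d\phi)\le\frac1N\qquad\textit{for all }j,\tag{4}$$

*such that, for all $x\in\mathbb R^d$ and all $\psi\in[-1,1]^J$ with $\sum_kq_k|\psi_k|\le1/N$,*

$$|x'V\psi|\le c_d\Big(N\sum_kq_k|\psi_k|\,|x'V\phi^{k,N}|+\int|x'V\phi|\,\nu_N(d\phi)\Big).\tag{5}$$

*If $N\ge\sqrt d$, then $\nu_N$ is the unit mass at the origin.*

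**Proof:** Put $\tau=N/\sqrt{d_0}$ and split $G_{jk}=\tau\phi_j^{k,N}+H_{jk}$, where

$$\phi_j^{k,N}=\operatorname{sgn}(G_{jk})\min\{|G_{jk}|/\tau,1\},\qquad H_{jk}=\operatorname{sgn}(G_{jk})(|G_{jk}|-\tau)_+ .$$

The first bound in (4) follows from (3) and the Cauchy–Schwarz inequality. Also by (3),

$$x'V\psi=N\sqrt{d_0}\sum_kq_k\psi_k\,x'V\phi^{k,N}+B,\qquad B=d_0\sum_{j,k}q_k\psi_kH_{jk}\,x'v_j .$$

It remains to bound $B$. If $\tau\ge1$, then $B=0$, and we let $\nu_N$ be the unit mass at the origin.

Otherwise put $L=\lfloor d_0/N\rfloor\ge d_0/(2N)$. We use a first-hit rule in the manner of Kleinberg and Tardos (2002). For $l=1,\dots,L$ draw, all independently, an index $\kappa_l\sim q$, a uniform variable $U_l$ on $[0,1]$, and a fair sign $\varepsilon_l$. Say that $l$ *hits* $j$ if $U_l<G_{j\kappa_l}^2$. By (3) this has probability $1/d_0$, the same for every $j$.

Set $\phi_j=\varepsilon_l\operatorname{sgn}(G_{j\kappa_l})$ if $l$ is the first hit of $j$, and $\phi_j=0$ if $j$ is never hit. Let $\nu_N$ be the law of $\phi$. Then $E|\phi_j|\le L/d_0\le1/N$. Moreover $x'V\phi=\sum_l\varepsilon_la_l$, where

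$$a_l=\sum_jx'v_j\operatorname{sgn}(G_{j\kappa_l})\,1\{l\text{ is the first hit of }j\}.$$

Put $b_l=\psi_{\kappa_l}1\{U_l>\tau^2\}/(2\sqrt{U_l})$. Integration over $U_l$ gives $E[a_lb_l]=(1-1/d_0)^{l-1}B/d_0$. Since $1-(1-1/d_0)^L\ge L/(2d_0)\ge1/(4N)$, we obtain

$$|B|\le4N\,E\sum_l|a_lb_l|.\tag{6}$$

The $b_l$ are independent, with $b_l^2\le d_0/(4N^2)$ and $Eb_l^2\le(\ln d_0)/(4N)$. Hence, given the first $i$ draws, the conditional expectation of $\sum_{l\ge i}b_l^2$ is at most $\beta^2=d(1+\ln d)/(4N^2)$.

We now follow the proof of Fefferman's martingale inequality (Garsia, 1973). Let $A_l=(a_1^2+\dots+a_l^2)^{1/2}$, $A_0=0$, and read $0/0$ as $0$. Then $\sum_la_l^2/A_l\le2A_L$ and

$$E\sum_lA_lb_l^2=E\sum_i(A_i-A_{i-1})\sum_{l\ge i}b_l^2\le\beta^2EA_L .$$

The Cauchy–Schwarz inequality yields $E\sum_l|a_lb_l|\le\sqrt2\,\beta\,EA_L$. Khintchine's inequality (Szarek, 1976) gives $EA_L\le\sqrt2\,E|x'V\phi|$. So (6) implies $|B|\le8N\beta\,E|x'V\phi|=c_dE|x'V\phi|$. □

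Put $\lambda_1=8(\ell+1)c_d$, so that $\lambda_1\le C\sqrt d\,(\ln d)^{3/2}$. Write $\pi^s$ for the image of $\pi$ under $s$.

**Proposition 1** (Single level). *Let $F_1,\dots,F_n$ be simple and $t=2^{-m}$, $m\in\{0,1,\dots\}$. There is a symmetric partial coupling $\pi$ of mass at most $\min\{Mt,1\}$ with*

$$Z_t(F_1)\oplus\dots\oplus Z_t(F_n)\subset\lambda_1Z_t(\pi^s).$$

**Proof:** The candidates $\pi$ form a polytope on which $K_t(\pi^s,p)$ is concave and upper semicontinuous. By compactness, finitely many $p$ need to be considered at a time. By the minimax theorem (Sion, 1958) and homogeneity in $p$, it then suffices to find, for given nonzero vectors $v_j$, $j\in J$, a candidate with

$$\sum_{i,j}K_t(F_i,v_j)\le\lambda_1\sum_jK_t(\pi^s,v_j).\tag{7}$$

Apply Lemma 4 for each $N$ in $\mathcal N=\{1,2,4,\dots,\min\{M,1/t\}\}$. Let $\mu_N$ be the law of $\pm\phi^{\kappa,N}$, with $\kappa\sim q$ and an independent fair sign, and put

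$$\nu=\frac t4\sum_{N\in\mathcal N}N(\mu_N+\nu_N).$$

This symmetric measure has mass at most $\min\{Mt,1\}$. By (4), $\int|\phi_j|\,d\nu\le(\ell+1)t$.

Fix $i$ and let $\psi_j(x)$ attain $K_t(F_i,v_j)$. The function $\delta(x)=\sum_jq_j|\psi_j(x)|$ satisfies $\delta\le1$ and $\int\delta\,dF_i\le t$. Let $N(x)$ be the largest $N\in\mathcal N$ with $N\delta(x)\le1$. For $N<M$ we have

$$F_i\{x\mid N(x)=N\}\le2Nt .$$

This is Markov's inequality if $2N\in\mathcal N$, and it is trivial if $N=1/t$.

With $N=N(x)$, let $\gamma_x$ put mass $Nq_k|\psi_k(x)|$ at $\phi^{k,N}$ for each $k$, and add $\nu_N$ to it if $N<M$. Then $\gamma_x$ has mass at most $2$. By (5), the measure $\gamma=F_i(dx)\gamma_x(d\phi)$ satisfies

$$\sum_jK_t(F_i,v_j)\le c_d\int|x'V\phi|\,d\gamma .$$

Replace $x$ by $-x$ wherever $x'V\phi<0$. Then average the resulting measure with its image under $(x,\phi)\mapsto(-x,-\phi)$, and divide by $8$. We obtain a symmetric measure $\gamma_i$ with

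$$\sum_jK_t(F_i,v_j)\le8c_d\int x'V\phi\,d\gamma_i .$$

Its first marginal is at most $F_i/4$. Its second marginal is at most $\frac18\sum_NNt(\mu_N+2\nu_N)\le\nu$. Add mass on $\{x=0\}$ until the second marginal equals $\nu$.

The measure $\nu$ does not depend on $i$. So we can glue the $\gamma_i$ together, making $x_1,\dots,x_n$ conditionally independent given $\phi$. The distribution $\pi$ of $(x_1,\dots,x_n)$ is a candidate. Testing with the conditional expectation of $\phi_j/(\ell+1)$ given $s$ shows that $\int\phi_j\,v_j's\le(\ell+1)K_t(\pi^s,v_j)$. Summation over $j$ gives (7). □

## 4. Worst-case couplings

To pass from one level to all levels, it suffices to have domination outside a small set at each level.

**Definition 2.** *Let $\mathcal H\subset\mathcal C$ be closed under dilations $f\mapsto f(c\,\cdot)$. A number $\lambda\ge\sqrt d$ is a* local factor *for $\mathcal H$ if, for all simple $F_1,\dots,F_n$ and all $t=2^{-m}\le1$, there is a symmetric partial coupling $\pi$ of mass at most $\min\{Mt,1\}$ with the following property. For every partial coupling $\sigma$ of mass at most $t$ and every $f\in\mathcal H$ there is a set $B$ such that*

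$$\sigma(B)\le t/4,\qquad\int_{B^c}f(s)\,d\sigma\le\int f(\lambda s)\,d\pi .$$

**Proposition 2** (All levels). *Let $\lambda$ be a local factor for $\mathcal H$. Any symmetric distributions $F_1,\dots,F_n$ with finite first moments have a symmetric coupling such that*

$$Ef(\tilde S)\le Ef\big((2\ell+6)\lambda S\big)$$

*for all $f\in\mathcal H$ and all couplings $(\tilde X_i)$.*

**Proof:** Assume first that the $F_i$ are simple. Fix a positive integer $K$ and put $w=2\ell+4$.

*Step 1: One partial coupling for each level.* We define $\pi_m$ by downward recursion, starting from $\pi_m=0$ for $m>K$. For a nonzero atom $y$ of $F_i$ put $u_{i,m}(y)=\pi_m(x_i=y)/F_i(y)$. The atoms that are heavily used at much smaller levels form the symmetric set

$$T_{i,m}=\Big\{y\ \Big|\ \sum_{k\ge m+w}u_{i,k}(y)>1\Big\}.$$

For $m=K,\dots,0$, let $\pi_m$ be given by Definition 2, with $t=2^{-m}$ and with each $F_i$ restricted to the complement of $T_{i,m}$.

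The sets $T_{i,m}$ decrease in $m$ and are empty for $m\ge K$. Since $\pi_k$ has mass at most $M2^{-k}$, Markov's inequality gives

$$F_i(T_{i,m})\le\eta_m:=2^{-m-3}/M .$$

If $m$ is the smallest index with $u_{i,m}(y)>0$, then $y\notin T_{i,m}$. Therefore $\sum_mu_{i,m}\le w+1$. The total mass of the $\pi_m$ is at most $\ell+2$.

*Step 2: A partial coupling for the removed atoms.* Let $J_m$ be the set of pairs $j=(i,y)$ with $y\in T_{i,m}\setminus T_{i,m+1}$. If $J_m$ is empty, put $\rho_m=0$. Otherwise apply Lemma 3 to the vectors $v_j=F_i(y)y$, $j\in J_m$, and denote the dimension of their span by $d_m$. Put $z_k=\eta_m^{-1}\sum_{j\in J_m}G_{jk}v_j$. By (3),

$$y=\frac{d_m\eta_mq_k}{F_i(y)}\,z_k\qquad\text{for }k=(i,y)\in J_m.\tag{8}$$

Draw $k\sim q$. Independently for each $i$, select $j=(i,y)\in J_m$ with probability $|G_{jk}|F_i(y)/\eta_m$ and put $x_i=\operatorname{sgn}(G_{jk})y$. With the remaining probability put $x_i=0$. The conditional mean of $s(x)$ given $k$ is $z_k$. Finally multiply $x$ by an independent fair sign, and let $\rho_m$ be $\sqrt{d_m}\,\eta_m$ times the resulting law.

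Since $\sum_kq_k|G_{jk}|\le d_m^{-1/2}$, the measure $\rho_m$ is a symmetric partial coupling. It uses only atoms from $J_m$ and has mass at most $2^{-m-3}$. By Jensen's inequality,

$$\sqrt{d_m}\,\eta_m\sum_{k\in J_m}q_kf(\lambda z_k)\le\int f(\lambda s)\,d\rho_m .\tag{9}$$

The sets $J_m$ are disjoint. So $\pi=(w+2)^{-1}\sum_m(\pi_m+\rho_m)$ is a symmetric partial coupling of mass at most one. Let $S_K$ be the sum of its completion from Lemma 1.

*Step 3: Splitting a competitor.* Take any coupling $(\tilde X_i)$ and $f\in\mathcal H$. For $k=(i,y)\in J_m$ put

$$c_k=1\{\tilde X_i=y\}\,\sqrt{d_m}\,\eta_mq_k/F_i(y),\qquad\delta_m=\sum_{k\in J_m}c_k .$$

Then $Ec_k=\sqrt{d_m}\,\eta_mq_k$ and $E\delta_m\le2^{-m-3}$. Let $m^*$ be the smallest $m\ge0$ with $\delta_m+\delta_{m+1}+\dots\le1$. We have $m^*\le K$, and by Markov's inequality $P(m^*\ge m)\le2^{-m-1}$ for $m\ge1$. Split $\tilde S=S^a+S^b$, where $S^a$ collects the summands with $\tilde X_i\in T_{i,m^*}$.

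By (8), $S^a=\sum_{m\ge m^*}\sum_{k\in J_m}c_k\sqrt{d_m}\,z_k$, and the weights $c_k$ in this sum add up to at most one. Convexity, the bound $\sqrt{d_m}\le\lambda$ and (9) yield

$$Ef(S^a)\le\sum_m\int f(\lambda s)\,d\rho_m .\tag{10}$$

For $S^b$ we define events $\Omega_m\subset\{m^*\le m\}$ with $P(\Omega_m)\le2^{-m}$, beginning with $\Omega_0=\{m^*=0\}$. On $\Omega_m$ the summands $\tilde X_i1\{\tilde X_i\notin T_{i,m^*}\}$ of $S^b$ avoid the sets $T_{i,m}$. Their distribution on $\Omega_m$ is thus a partial coupling to which the defining property of $\pi_m$ applies. It gives an event $B_m\subset\Omega_m$ with

$$P(B_m)\le2^{-m-2},\qquad E\big[f(S^b)1_{\Omega_m\setminus B_m}\big]\le\int f(\lambda s)\,d\pi_m .$$

Continue with $\Omega_{m+1}=B_m\cup\{m^*=m+1\}$, which has probability at most $2^{-m-1}$. The events $\Omega_m\setminus B_m$, $m\le K$, and $B_K$ partition the sample space. Hence

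$$Ef(S^b)\le\sum_m\int f(\lambda s)\,d\pi_m+O(2^{-K}),\tag{11}$$

where the implied constant depends only on $f$ and the $F_i$. Apply (10) and (11) to $f(2\,\cdot)$ and use convexity. This gives

$$Ef(\tilde S)\le\frac{w+2}2Ef(2\lambda S_K)+O(2^{-K})\le Ef\big((w+2)\lambda S_K\big)+O(2^{-K}).$$

*Step 4: Limits.* The coupling behind $S_K$ depends neither on $f$ nor on the competitor. Any limit point as $K\to\infty$ proves the claim for simple $F_i$.

In general, choose odd measurable maps $g_k$ of finite range with $\|g_k(x)\|\le\|x\|$ and $g_k(x)\to x$. Apply the result to the images of the $F_i$ under $g_k$, with competitors $(g_k(\tilde X_i))$. The couplings so obtained are tight and uniformly integrable. As $f$ is Lipschitz, any weak limit point has the required property. □

We can now reverse the subadditivity (1).

**Theorem 1** (Reverse subadditivity). *Let $F_1,\dots,F_n$ be distributions on $\mathbb R^d$ with finite first moments, and let $\Lambda=C\sqrt d\,(\ln d)^{5/2}$.*

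*(a) If the $F_i$ are symmetric, there is a coupling such that, for every weight-generating function $r$,*

$$D_r(X_1)\oplus\dots\oplus D_r(X_n)\subset\Lambda D_r(S).$$

*(b) In general there is a coupling such that, for every such $r$ and every $p\in\mathbb R^d$,*

$$w_r(X_1,p)+\dots+w_r(X_n,p)\le2\Lambda\,w_r(S,p).$$

**Proof:** (a) Let $\mathcal H$ consist of the functions in $\mathcal C$ of the form $g(p'x)$. We show that $4\lambda_1$ is a local factor. Take $\pi$ from Proposition 1 and put $a=\sum_iK_t(F_i,p)$. A partial coupling $\sigma$ of mass at most $t$ has $\int|p's|\,d\sigma\le a$. Thus $|p's|\le4a/t$ outside a set $B$ with $\sigma(B)\le t/4$.

By Proposition 1, $a\le\lambda_1\int p's\,\psi\,d\pi$ for some $\psi$ with $|\psi|\le1$ and $\int|\psi|\,d\pi\le t$. Jensen's inequality gives

$$\int_{B^c}g(p's)\,d\sigma\le t\,g(4a/t)\le\int g(4\lambda_1p's)\,d\pi .$$

Now let $S$ come from Proposition 2, whose factor $4(2\ell+6)\lambda_1$ is at most $\Lambda$. Given $p$, choose a competitor with $p'\tilde X_i=Q_{p'X_i}(U)$ for a common uniform variable $U$. Both $p'\tilde S$ and $p'S$ are symmetric, so even test functions suffice to conclude that $p'\tilde S\le_{cx}\Lambda p'S$. Therefore

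$$\sum_ih_r(X_i,p)=h_r(\tilde S,p)\le\Lambda h_r(S,p).$$

(b) Apply (a) to the laws of the differences of two independent copies from $F_i$. Drawing conditionally on the resulting coupling $(Y_i)$, write $Y_i=X_i^1-X_i^2$, where $(X_i^1)$ and $(X_i^2)$ are couplings of the $F_i$ with sums $S^1$ and $S^2$. Let $(X_i)$ be the fair mixture of these two couplings. We use $X_i-EX_i\le_{cx}Y_i$, then (a), then (1), and finally concavity under mixtures:

$$\sum_iw_r(X_i,p)\le\sum_iw_r(Y_i,p)\le\Lambda w_r(S^1-S^2,p)\le\Lambda\big(w_r(S^1,p)+w_r(S^2,p)\big)\le2\Lambda w_r(S,p).$$

□

Together with (1), part (a) says that $\Lambda S$ dominates every competing sum in every weighted-mean ordering. We turn to the convex order.

**Theorem 2** (Convex order). *Let $F_1,\dots,F_n$ be distributions on $\mathbb R^d$ with mean zero, and let $\Lambda=Cd^{5/6}(\ln d)^{3/2}$. There is a coupling such that*

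$$Ef(\tilde S)\le Ef(\Lambda S)$$

*for all couplings $(\tilde X_i)$ and all even convex $f:\mathbb R^d\to\mathbb R$. If the $F_i$ are symmetric, it can be chosen so that $\tilde S\le_{cx}\Lambda S$ for all couplings $(\tilde X_i)$.*

**Proof:** Put $R=\sqrt{8d}$, $\beta=(R\lambda_1)^{1/3}\ge1$ and

$$\lambda_2=\beta R=\lambda_1R^2/\beta^2\le Cd^{5/6}(\ln d)^{1/2}.$$

We show that $2\lambda_2$ is a local factor for $\mathcal C$. Fix simple $F_i$ and $t$. We may assume that the supports span $\mathbb R^d$; otherwise we work in their span and keep the constants.

The construction combines D-optimal design (Kiefer and Wolfowitz, 1960) with an M-functional of scatter (Maronna, 1976). Let $\varrho(u)=\int_0^u\min\{v,R\}\,dv$ and consider

$$\frac1t\int\varrho(\|As\|)\,d\sigma-\ln|\det A|,$$

where $A$ is positive definite and $\sigma$ is a partial coupling of mass at most $t$. This function is convex in $A$ and affine in $\sigma$. Its maximum over $\sigma$ tends to infinity as $A$ becomes unbounded or singular. Hence there is a saddle point $(A,\bar\sigma)$, and $\bar\sigma$ can be taken symmetric.

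By polar decomposition, $A$ is a minimizer for $\bar\sigma$ among all regular matrices. After a linear change of coordinates, $A=I$. With $\omega(s)=\min\{1,R/\|s\|\}$, the first order condition is

$$\frac1t\int\omega(s)\,ss'\,d\bar\sigma=I.\tag{12}$$

Let $\sigma$ be any partial coupling of mass at most $t$. Since $\varrho(\|s\|)\le\omega(s)\|s\|^2$, we have $\int\varrho(\|s\|)\,d\sigma\le\int\varrho(\|s\|)\,d\bar\sigma\le td$. So $B=\{\|s\|>R\}$ has $\sigma(B)\le t/4$.

Let $\sigma_0$ be the image under $s$ of the restriction of $\sigma$ to $B^c$. Put $\Gamma=t^{-1}\int yy'\,\sigma_0(dy)$, and let $\Pi$ be the orthogonal projection onto the eigenspaces of $\Gamma$ with eigenvalue above $\beta^2$. We dominate $(I-\Pi)y$ and $\Pi y$ separately.

By (12), $(I-\Pi)y=\int s\,k(y,s)\,d\bar\sigma$ with $k(y,s)=t^{-1}\omega(s)\,s'(I-\Pi)y$. For $\|y\|\le R$, the Cauchy–Schwarz inequality gives

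$$\int|k|\,d\bar\sigma\le\|y\|\le\lambda_2,\qquad\int|k|\,d\sigma_0\le\beta\,\omega(s)\|s\|\le\lambda_2 .$$

For the other part, invert $\Gamma$ on the range of $\Pi$ and write

$$\Pi y=\frac1t\int z\,(z'\Gamma^{-1}\Pi y)\,\sigma_0(dz),\qquad|z'\Gamma^{-1}\Pi y|\le R^2/\beta^2 .$$

For any $|\psi|\le1$ we have $\int x_i\psi\,d\sigma\in Z_t(F_i)$. Hence $\Pi y$ lies in $R^2\beta^{-2}t^{-1}\bigoplus_iZ_t(F_i)$. With $\pi$ from Proposition 1 it follows that

$$\Pi y=\frac{\lambda_2}t\int s\,\psi_y\,d\pi,\qquad|\psi_y|\le1,\quad\int|\psi_y|\,d\pi\le t .$$

The absolute value of the kernel $\lambda_2\psi_y/t$ has integral at most $\lambda_2$ with respect to both $\pi$ and $\sigma_0$. Lemma 2, applied to both parts, gives

$$\int f\,d\sigma_0\le\frac12\int\big[f(2(I-\Pi)y)+f(2\Pi y)\big]\,\sigma_0(dy)\le\int f(2\lambda_2s)\,d\Big(\frac{\bar\sigma+\pi}2\Big).$$

So $2\lambda_2$ is a local factor.

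For symmetric $F_i$, Proposition 2 now yields a symmetric coupling with $Ef(\tilde S)\le Ef(\Lambda_0S)$ on $\mathcal C$, where $\Lambda_0=2(2\ell+6)\lambda_2$. Monotone approximation removes the Lipschitz condition. For a general convex $f$ we may subtract an affine function and assume $f\ge0=f(0)$. Then

$$Ef(\tilde S)\le E[f(\tilde S)+f(-\tilde S)]\le2Ef(\Lambda_0S)\le Ef(2\Lambda_0S).$$

If the $F_i$ merely have mean zero, form $S^1$, $S^2$ and their mixture $S$ as in the proof of Theorem 1(b), using the coupling just constructed for the differences. Let $\tilde S^*$ be an independent copy of $\tilde S$. For even convex $f$,

$$Ef(\tilde S)\le Ef(\tilde S-\tilde S^*)\le Ef\big(\Lambda_0(S^1-S^2)\big)\le Ef(2\Lambda_0S).$$

□

## 5. Lower bounds

In this section we show that the exponent in Theorem 1 is optimal, that an unbounded factor beyond $\sqrt d$ is needed, and that part (a) requires symmetry.

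**Proposition 3** (Optimal exponent). *For every weight-generating function $r$ other than the identity there are symmetric distributions on $\mathbb R^d$ such that every coupling has a direction $p$ with*

$$\sum_iw_r(X_i,p)\ge\sqrt d\;w_r(S,p),$$

*the left side being positive.*

**Proof:** The function $g(u)=r'(u)-r'(1-u)$ is increasing and odd about $1/2$, and $a^2=\int_0^1g^2\,du>0$. For square integrable $Y$,

$$w_r(Y,p)=\int_0^1Q_{p'Y}(u)g(u)\,du\le a\,\big(E(p'Y)^2\big)^{1/2}.$$

Let $X_i$ be distributed as $g(U)e_i$, $i=1,\dots,d$, where $U$ is uniform and $e_i$ is the $i$th unit vector. For $p\in\{-1,1\}^d$ we have $\sum_iw_r(X_i,p)=da^2$. Under any coupling, the average of $E(p'S)^2$ over these $p$ equals $da^2$. So one of them has $w_r(S,p)\le\sqrt d\,a^2$. □

By the end of the proof of Theorem 1(a), domination in the convex order implies the inclusion stated there. Hence the factor in Theorem 2 must also be at least $\sqrt d$.

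**Proposition 4** (An unbounded extra factor). *For $d\ge16$ there are symmetric distributions on $\mathbb R^d$ and a zonoid weight $r$ such that every coupling has a direction $p$ with*

$$\sum_iw_r(X_i,p)\ge C^{-1}\sqrt{d\ln\ln d}\;w_r(S,p),$$

*the left side being positive.*

**Proof:** Put $K=\lfloor\frac14\log_2d\rfloor$, $t=2^{-K}$ and $H=\sum_{m=1}^K1/m$. Let $r$ generate the zonoid region of level $t/2$.

For $m=1,\dots,K$ let $I_m=\{1,\dots,2^m\}^d\times\{-1,1\}^d$. For $i=(b,\varepsilon)\in I_m$ and $a=1,\dots,2^m$, let $y_{i,a}$ be the vector with coordinates $\varepsilon_j1\{b_j=a\}$. The law of $Y_i$ puts mass $t/2$ at each of $\pm y_{i,a}$, counted with multiplicity, and the rest at the origin. The marginals are the laws of $X_i=Y_i/(m|I_m|)$. Each coordinate of $Y_i$ equals $1$ and $-1$ with probability $t/2$ each. Therefore

$$\frac t2\sum_iw_r(X_i,e_j)=tH\qquad\text{for every }j.\tag{13}$$

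Take any coupling. After randomizing at ties, there is a random vector $\phi\in\{-1,0,1\}^d$ with $E|\phi_j|=t$ and

$$\frac t2\sum_jw_r(S,e_j)=E[\phi'S].$$

For fixed $\phi$ and $i$ uniform in $I_m$, the variable $\phi'y_{i,a}$ has variance $2^{-m}\|\phi\|^2$ and is a sum of independent centered terms bounded by one. By Bernstein's inequality its $L^{4m}$ norm is at most $C(\sqrt{m2^{-m}}\,\|\phi\|+m)$. As $a$ takes $2^m$ values, a bound of the same form holds for the $L^4$ norm of $\max_a|\phi'y_{i,a}|$.

Let $\zeta_m$ be the fraction of those $i\in I_m$ with $Y_i\ne0$, so that $E\zeta_m\le t2^m$. Hölder's inequality on $I_m$ gives

$$\phi'S\le C\|\phi\|\,W+CK,\qquad W=\sum_mm^{-1/2}2^{-m/2}\zeta_m^{3/4}.$$

For $m\le k$, again by Hölder's inequality,

$$2^{-(m+k)/2}E\big[\zeta_m^{3/4}\zeta_k^{3/4}\big]\le2^{-(m+k)/2}(E\zeta_m)^{3/4}(E\zeta_k)^{1/4}\le t\,2^{-(k-m)/4}.$$

Thus $EW^2\le CtH$. Since $E\|\phi\|^2=td$ and $K\le d^{1/4}\le t\sqrt d$, we get $E[\phi'S]\le Ct\sqrt{dH}$. So some $j$ has $\frac t2w_r(S,e_j)\le Ct\sqrt{H/d}$. Compare this with (13) and note that $H\ge C^{-1}\ln\ln d$. □

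Finally, if $d\ge3$ and the marginals are only assumed to have mean zero, then no factor depending on $d$ alone gives the inclusion of Theorem 1(a).

**Example 1.** Let $n=2^K$ and $b=8n$. Index the summands by $i=(i_0,\dots,i_{K-1})\in\{0,1\}^K$, and put

$$a_i=\sum_li_lb^l,\qquad v_i=(1,a_i,a_i^2)',\qquad X_i=(\xi_i-\alpha)v_i,$$

where $\xi_i$ is Bernoulli with mean $\alpha$. Let $r$ generate the zonoid region of level $\alpha$.

For $l=0,\dots,K-1$, a *block* of order $l$ is a set $B$ of $2^l$ indices that share the digits $i_l,\dots,i_{K-1}$. Let $a_B=\min_{i\in B}a_i$. Then $|a_i-a_B|\le2b^{l-1}$ for $i\in B$, and $|a_i-a_B|\ge b^l/2$ for $i\notin B$. Choose $p_B\in\mathbb R^3$ with

$$p_B'v_i=2-\Big(\frac{a_i-a_B}{2b^{l-1}}\Big)^2 .$$

This number lies in $[1,2]$ for $i\in B$ and is at most $-2n$ otherwise. Summing over the blocks of all orders, we get

$$\sum_B\sum_ih_r(X_i,p_B)\ge(1-\alpha)Kn .$$

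For any coupling put $A=\{i\mid\xi_i=1\}$, so that $E|A|=\alpha n$. Then $p_B'S\le2|A|\,1\{A\subset B\}+O(\alpha)$, with a constant that depends only on $K$. By (2),

$$h_r(S,p_B)\le\frac{2|B|}K+\frac2\alpha E\big[|A|\,1\{A\subset B,\ |B|<K|A|\}\big]+O(\alpha).$$

A nonempty $A$ satisfies the condition in the indicator for at most $1+\log_2K$ blocks. Hence

$$\sum_Bh_r(S,p_B)\le2n(2+\log_2K)+O(\alpha).$$

Letting $\alpha\to0$, we see that a factor valid for all marginals with mean zero would be at least $K/(4+2\log_2K)$ for every $K$.
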